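# HAAR SYSTEM AND DENSITY ESTIMATION: A SHORT PROOF OF CIESIELSKI'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciesielski's equivalence between the $L^p$ rate of dyadic histograms on the cube and the rate of Haar approximation is derived, for $1\le p<\infty$ and all cell sizes that he admits, from a second moment alone. The converse theorem for Lipschitz classes of order $\alpha<1/p$ is reduced to a one-step recurrence. The same second moment gives his theorem on continuous densities.

## 1. Introduction

Let $Q=[0,1]^d$, $d\ge1$, and let $D(Q)$ be the set of probability densities on $Q$. For $m=0,1,\ldots$ let $Q_m$ be the partition of $Q$ into $N=2^{md}$ dyadic cubes of side $2^{-m}$, and let $S_m$ be the space of functions constant on each of these cubes. The Haar partial sum of level $m$ of $f\in L^1(Q)$ is

$$P_mf(x)=N\int_J f,\qquad x\in J\in Q_m. \tag{1.1}$$

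Given independent random vectors $X_1,X_2,\ldots$ with density $f\in D(Q)$, the histogram of the first $n$ of them is

$$f_{m,n}(x)=\frac Nn\sum_{j=1}^n\chi_J(X_j),\qquad x\in J\in Q_m, \tag{1.2}$$

with $\chi_J$ denoting the indicator function.

The main theorem of Ciesielski [3, Theorem 4.12] concerns $1\le p<\infty$, $0<\alpha\le1$, and $N$ of order $n^\beta$ with $\beta$ below an explicit bound. It says that the $L^p$ risk of $f_{m,n}$ is $O(2^{-m\alpha})$ exactly when $\|f-P_mf\|_p$ is, and that for $\alpha<1/p$ this amounts to a Lipschitz condition in $L^p$. We give a short, self-contained proof (Theorem 4.1), and do the same for its companion on continuous densities [3, Theorem 3.13].

In [3] the risk is bounded through an approximation theorem of Berens and Lorentz [2] for Bernstein polynomials. The converse comes from a Bernstein type inequality applied to every block of the Haar series, and the continuous case from Bernstein's exponential inequality. The later theory of linear wavelet estimators [6, 7, 8] uses Rosenthal's inequality and the multiscale description of Besov spaces, and the uniform rates in [5] use Talagrand's inequality. That theory covers more general estimators and, for $p>2$, finer cells.

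For the theorems of [3], two observations replace all these tools.

* The centred histogram is a step function bounded by $N$. Its variance therefore controls its other norms, and it does so on the whole range of $\beta$ in [3].
* Averaging over $Q_m$ commutes with a shift by one cell. This gives a recurrence between two consecutive scales, so no series expansion of $f$ is needed.

The main theorem uses only Propositions 2.3 and 2.4 and Lemma 3.2. A supplement, Proposition 4.5, reaches the finer cells as well.

The contribution lies in the proofs, not in the rates. The variance computation is classical (cf. [4]), and its use for $p\le2$ is standard [6]. The direct and converse inequalities for Haar approximation go back to Ul'yanov, Golubov and Ciesielski (see [3] and [9, Section 2.3]). The applications of Jensen's inequality in Proposition 2.3 and in the left half of (4.3) are those of [3]. The idea of proving a converse theorem from an inequality with the modulus on both sides is due to Berens and Lorentz [2]; see also Becker [1].

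## 2. Preliminaries

All norms are taken over $Q$, and $|h|_\infty=\max_i|h_i|$. Put $\Delta_hf(x)=f(x+h)-f(x)$ if both $x$ and $x+h$ lie in $Q$, and $\Delta_hf(x)=0$ otherwise. The moduli of $f\in L^p(Q)$, $1\le p<\infty$, and of $f\in C(Q)$ are, respectively,

$$\omega_p(f;\delta)=\sup_{|h|_\infty<\delta}\|\Delta_hf\|_p,\qquad \omega_\infty(f;\delta)=\sup_{x,y\in Q,\ |x-y|_\infty<\delta}|f(x)-f(y)|.$$

They are monotone in $\delta$, so a bound $O(\delta^\alpha)$ need only be checked at $\delta=2^{-m}$. Jensen's inequality and the triangle inequality give

$$\|P_mf\|_p\le\|f\|_p,\qquad \|\Delta_{-h}f\|_p=\|\Delta_hf\|_p\le2\|f\|_p. \tag{2.1}$$

**PROPOSITION 2.2.** *If $f\in C(Q)$ and $g\in S_m$, then*

$$\|f-P_mf\|_\infty\le\omega_\infty(f;2^{-m})\le4\|f-g\|_\infty .$$

*Proof.* For the left inequality, average $f(x)-f(y)$ over $y$ in the cube containing $x$. For the right one, note that by continuity the oscillation of $f$ on the closure of each cube of $Q_m$ is at most $2\|f-g\|_\infty$. If $|x-y|_\infty<2^{-m}$, the closures of the cubes containing $x$ and $y$ have a common point $z$. Compare $f(x)$ and $f(y)$ with $f(z)$. ∎

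In $L^p$ we begin with the direct estimate.

**PROPOSITION 2.3.** *If $1\le p<\infty$ and $f\in L^p(Q)$, then*

$$\|f-P_mf\|_p\le2^{d/p}\,\omega_p(f;2^{-m}).$$

*Proof.* For $x\in J\in Q_m$, Jensen's inequality gives

$$|f(x)-P_mf(x)|^p\le N\int_J|f(y)-f(x)|^p\,dy\le N\int_{|h|_\infty<2^{-m}}|\Delta_hf(x)|^p\,dh .$$

Integrate over $x\in Q$, and note that $h$ ranges over a set of volume $2^d/N$. ∎

The converse is obtained by halving the shift.

**PROPOSITION 2.4.** *Let $1\le p<\infty$, $0<\alpha<1/p$ and $f\in L^p(Q)$. If $\|f-P_mf\|_p=O(2^{-m\alpha})$, then $\omega_p(f;\delta)=O(\delta^\alpha)$.*

*Proof.* Let $e_1,\ldots,e_d$ be the coordinate vectors, and put

$$w_m=\sup\{\|\Delta_{te_i}f\|_p:\ 0\le t\le2^{-m},\ 1\le i\le d\}.$$

One can move between two points of $Q$ by changing one coordinate at a time, without leaving $Q$. Hence $\omega_p(f;2^{-m})\le d\,w_m$, and it suffices to bound $w_m$.

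Fix $h=2^{-m}e_i$ and $0\le\theta\le\frac12$, and ignore null sets. In each $J\in Q_m$, the points that the shift by $\theta h$ carries out of $J$ form a slab occupying the fraction $\theta$ of $J$. Off the slab, $\Delta_{\theta h}P_mf$ vanishes. On the slab it equals the mean of $f$ over $J+h$ minus the mean over $J$, which is the constant value of $P_m\Delta_hf$ on $J$. (If $J+h$ lies outside $Q$, both functions vanish on $J$.) Therefore, using (2.1),

$$\|\Delta_{\theta h}P_mf\|_p=\theta^{1/p}\,\|P_m\Delta_hf\|_p\le2^{-1/p}w_m. \tag{2.5}$$

Now write $f=P_mf+(f-P_mf)$, apply (2.1) to the second term, and take the supremum over $\theta$ and $i$:

$$w_{m+1}\le2^{-1/p}w_m+2\|f-P_mf\|_p. \tag{2.6}$$

Thus $a_m=2^{m\alpha}w_m$ satisfies $a_{m+1}\le2^{\alpha-1/p}a_m+C$ with $C$ independent of $m$. Since $2^{\alpha-1/p}<1$, the sequence $(a_m)$ is bounded. ∎

The recurrence (2.6) holds for every $f\in L^p(Q)$, and $w_0\le2\|f-P_0f\|_p$ because $P_0f$ is constant. Iteration therefore also gives

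$$\omega_p(f;2^{-m})\le 6d\,2^{-m/p}\sum_{k=0}^m2^{k/p}\|f-P_kf\|_p .$$

This is Theorem 2.18 of [3] without its factor $3^{d/p}$. We shall not need it.

## 3. Estimation of continuous densities

Following [3], we fix $\beta>0$ and tie the level to the sample size by

$$n=2^\nu,\qquad m=[\beta\nu/d],\qquad \nu=1,2,\ldots, \tag{3.1}$$

where $[\,\cdot\,]$ is the integer part. We write $f_{\nu,\beta}=f_{m,n}$ and

$$Z_\nu=f_{\nu,\beta}-P_mf .$$

The numbers $2^{-m}$ and $2^{-\beta\nu/d}$ agree up to a factor of $2$. In both theorems below $\beta<1$, so $m$ takes every sufficiently large integer value as $\nu\to\infty$.

The next lemma is the only probabilistic estimate that the two theorems require.

**LEMMA 3.2.** *For every $f\in D(Q)$ and $x\in Q$,*

$$\mathrm EZ_\nu(x)=0,\qquad |Z_\nu(x)|\le N,\qquad \mathrm E\|Z_\nu\|_2^2\le N/n .$$

*Proof.* For $x\in J\in Q_m$, the value $f_{\nu,\beta}(x)$ is the average of $n$ independent copies of $N\chi_J(X_1)$. This variable lies in $[0,N]$, has mean $P_mf(x)$, and has second moment $NP_mf(x)$. The first two claims follow, and so does $\mathrm EZ_\nu(x)^2\le(N/n)P_mf(x)$. Integrate over $Q$. ∎

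**THEOREM 3.3.** *Assume (3.1). Let $f\in C(Q)\cap D(Q)$, $0<\alpha\le1$ and $0<\beta<d/(2\alpha+2d)$. Then* (i) *and* (ii) *are equivalent:*

(i) $\omega_\infty(f;\delta)=O(\delta^\alpha)$ *as* $\delta\to0_+$;

(ii) *with probability one,* $\|f-f_{\nu,\beta}\|_\infty=O(2^{-m\alpha})$ *as* $\nu\to\infty$.

*Proof.* (i) ⇒ (ii). Since $Z_\nu\in S_m$, we have $\|Z_\nu\|_\infty^2\le N\|Z_\nu\|_2^2$. By Lemma 3.2,

$$\mathrm E\sum_\nu\big(2^{m\alpha}\|Z_\nu\|_\infty\big)^2\le\sum_\nu2^{2m\alpha}\frac{N^2}{n}\le\sum_\nu2^{-\nu(1-\beta(2\alpha+2d)/d)}<\infty .$$

So $2^{m\alpha}\|Z_\nu\|_\infty\to0$ almost surely. Also $\|f-P_mf\|_\infty=O(2^{-m\alpha})$ by Proposition 2.2, and (ii) follows.

(ii) ⇒ (i). Fix one outcome for which the bound holds, and apply Proposition 2.2 with $g=f_{\nu,\beta}$. ∎

## 4. Estimation of densities in $L^p$

We keep the notation of Section 3 and turn to the main theorem.

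**THEOREM 4.1.** *Assume (3.1). Let $0<\alpha\le1$, $1\le p<\infty$, $r=\max(2,p)$ and*

$$0<\beta\le\frac{d}{r\alpha+(r-1)d}. \tag{4.2}$$

*For $f\in L^p(Q)\cap D(Q)$ consider the conditions*

(i) $\|f-P_kf\|_p=O(2^{-k\alpha})$ *as* $k\to\infty$;

(ii) $(\mathrm E\|f-f_{\nu,\beta}\|_p^p)^{1/p}=O(2^{-\nu\alpha\beta/d})$ *as* $\nu\to\infty$;

(iii) $\omega_p(f;\delta)=O(\delta^\alpha)$ *as* $\delta\to0_+$.

*Then* (i) *and* (ii) *are equivalent, and both follow from* (iii). *If $\alpha<1/p$, all three are equivalent.*

The hypothesis printed in [3, (4.13)] is $\beta<d/(r+(r-1)d)$, while [3, Corollary 4.16] names the endpoint of (4.2). Since $\alpha\le1$, condition (4.2) covers both.

*Proof.* By (3.1) and (4.2), $\nu\ge m(r\alpha+(r-1)d)$. Hence Lemma 3.2 gives

$$\mathrm E\|Z_\nu\|_r^r\le N^{r-2}\,\mathrm E\|Z_\nu\|_2^2\le\frac{N^{r-1}}n\le2^{-mr\alpha}.$$

The product of the sample space with $Q$ is a probability space and $p\le r$, so $(\mathrm E\|Z_\nu\|_p^p)^{1/p}\le2^{-m\alpha}$. Consequently

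$$\|f-P_mf\|_p\le\big(\mathrm E\|f-f_{\nu,\beta}\|_p^p\big)^{1/p}\le\|f-P_mf\|_p+2^{-m\alpha}. \tag{4.3}$$

Here the left inequality is Jensen's, since $\mathrm Ef_{\nu,\beta}=P_mf$, and the right one is the triangle inequality. As $m$ takes all large values and $2^{-m\alpha}$ is comparable to $2^{-\nu\alpha\beta/d}$, (4.3) shows that (i) ⇔ (ii).

Proposition 2.3 gives (iii) ⇒ (i), and Proposition 2.4 gives (i) ⇒ (iii) when $\alpha<1/p$. ∎

**COROLLARY 4.4.** *Under the hypotheses of Theorem 4.1, each of* (i)–(iii) *implies that $\|f-f_{\nu,\beta}\|_p\to0$ almost surely.*

*Proof.* Each implies (ii), and then $\mathrm E\sum_\nu\|f-f_{\nu,\beta}\|_p^p<\infty$. ∎

The theorems of [3] are now proved. The larger range of $\beta$ familiar from wavelet estimation (cf. [5, 6, 7]) takes one more step, the standard Bernstein–Chernoff computation of an exponential moment.

**PROPOSITION 4.5.** *With their other hypotheses unchanged, Theorem 4.1 holds for $0<\beta\le d/(2\alpha+d)$, and Theorem 3.3 holds for $0<\beta<d/(2\alpha+d)$.*

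*Proof.* We still have $\beta<1$, so $N\le n$ and only the bounds on $Z_\nu$ need to be replaced. Put $\sigma=\big((N/n)(1+P_mf)\big)^{1/2}$. For fixed $x$, the ratio $Z_\nu(x)/\sigma(x)$ is a sum of $n$ independent centred variables, each of absolute value at most $1$ and variance at most $1/n$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $e^{|u|}\le e^u+e^{-u}$ for all $u$, we get

$$\mathrm E\,e^{|Z_\nu(x)|/\sigma(x)}\le2(1+1/n)^n\le2e. \tag{4.6}$$

For $p<\infty$ the function $u^pe^{-u}$ is bounded on $u\ge0$, so (4.6) yields

$$(\mathrm E\|Z_\nu\|_p^p)^{1/p}\le C_p\|\sigma\|_p\le C_p(1+\|f\|_p)(N/n)^{1/2}.$$

This is $O(2^{-m\alpha})$ when $\beta\le d/(2\alpha+d)$.

For continuous $f$, apply (4.6) and Markov's inequality on each of the $N\le2^\nu$ cubes:

$$\Pr\{\|Z_\nu\|_\infty>\nu\|\sigma\|_\infty\}\le2e\,(2/e)^\nu .$$

By the Borel–Cantelli lemma, $\|Z_\nu\|_\infty=O(\nu(N/n)^{1/2})$ almost surely. This is $O(2^{-m\alpha})$ when $\beta<d/(2\alpha+d)$. ∎

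**Example.** The uniform density $f=1$ satisfies (i) and (iii) of Theorem 4.1, and $\mathrm E\|f-f_{\nu,\beta}\|_2^2=(N-1)/n$. So for $2\le p<\infty$ condition (ii) fails whenever $\beta>d/(2\alpha+d)$. For these $p$, the range in Proposition 4.5 cannot be enlarged.

## REFERENCES

[1] M. Becker, *An elementary proof of the inverse theorem for Bernstein polynomials*, Aequationes Math. 19 (1979), p. 145–150; summary, ibidem 17 (1978), p. 389–390.

[2] H. Berens and G. G. Lorentz, *Inverse theorems for Bernstein polynomials*, Indiana Univ. Math. J. 21 (1972), p. 693–708.

[3] Z. Ciesielski, *Haar system and nonparametric density estimation in several variables*, Probab. Math. Statist. 9, Fasc. 2 (1988), p. 1–11.

[4] D. Freedman and P. Diaconis, *On the histogram as a density estimator: $L_2$ theory*, Z. Wahrsch. Verw. Gebiete 57 (1981), p. 453–476.

[5] E. Giné and R. Nickl, *Uniform limit theorems for wavelet density estimators*, Ann. Probab. 37 (2009), p. 1605–1646.

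[6] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, *Wavelets, approximation, and statistical applications*, Lecture Notes in Statistics 129, Springer, New York 1998.

[7] G. Kerkyacharian and D. Picard, *Density estimation in Besov spaces*, Statist. Probab. Lett. 13 (1992), p. 15–24.

[8] G. Kerkyacharian and D. Picard, *Density estimation by kernel and wavelets methods: optimality of Besov spaces*, ibidem 18 (1993), p. 327–336.

[9] P. Oswald, *Multivariate Haar systems in Besov function spaces*, arXiv:2002.12917 (2020).
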